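\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Proj}{\mathrm{Proj}_{\cV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Logarithmic Regret against the Optimal Nonlinear Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online control of a known linear system with i.i.d.\ noise and an arbitrary sequence of strongly convex costs. Polylogarithmic regret is known relative to linear controllers. When the costs are not quadratic, however, the best linear controller can itself be suboptimal by $\Omega(T)$ over $T$ rounds.

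We remove the restriction to linear controllers. Our algorithm's expected cost is at most $O(\log T)$ above the optimal value of the control problem with the average cost in hindsight, where the optimum is over \emph{all} causal policies. Its regret against all policies with bounded second moments and transient at most $\tau$ is therefore $O(\log T+\tau)$, which is tight. The algorithm does not know the noise distribution, the noise needs only a second moment, and the bound has no dependence on dimension. For smooth costs, with the condition number and stability parameters fixed, the algorithm can be implemented in time polynomial in $T$ and the dimension.
\end{abstract}

\section{Introduction}

The value of a regret bound depends on the policies it compares against. In online control these have mostly been linear controllers, a choice inherited from the linear quadratic regulator. For other costs this choice is restrictive. An asymmetric penalty or a saturating actuator can make the optimal controller nonlinear, and the best linear controller then loses a constant amount in every round.

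Agarwal, Hazan and Singh \cite{AHS} proved that stochastic noise and general strongly convex costs admit $O(\log^7T)$ regret against linear controllers. They identified the difficulty of computing the optimal controller under noise as the obstacle to fast rates. On non-quadratic costs, their logarithmic term can be dwarfed by an approximation error of order $T$ that the regret does not count (Theorem~\ref{thm:lower}(ii)). This leaves the question of whether a fast rate is possible against the optimal controller itself.

There are reasons for doubt. Existing fast rates pay for the size of the policy class, through a parameter count or a covering number. Even Lipschitz feedback laws have metric entropy exponential in the state dimension. The optimal controller depends on the whole noise distribution, which the learner may have to estimate. Finally, dynamic programming on a grid takes time exponential in the dimension.

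We show that the answer is nevertheless yes. The regret is $O(\log T)$, with no complexity term for the policy class.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Noise & Costs & Comparator & Regret\\
\hline\hline
\cite{ABHKS} & adversarial & convex & linear & $\tilde O(\sqrt T)$\\ \hline
\cite{AHS} & i.i.d., known law & strongly convex & linear & $O(\log^7T)$\\ \hline
\cite{Sim} & adversarial & strongly convex & linear, with memory & $\mathrm{poly}(\log T)$\\ \hline
\cite{Xu} & adversarial & strongly convex & linear & $O(d_xd_u\log T)$\\ \hline
\cite{Xu} & adversarial & strongly convex & $N$ given policies & $O(\log N)$\\ \hline
\textbf{here} & i.i.d., unknown law & strongly convex & \textbf{all}, with bounded transient & $\Theta(\log T)$\\ \hline
\end{tabular}
\end{center}

\subsection{Our Results}

The state $x_t\in\R^{d_x}$ responds to the control $u_t\in\R^{d_u}$ and the disturbance $w_t$ according to
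\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0.
\end{equation}
The learner pays $c_t(x_t,u_t)$ and learns the function $c_t$ afterwards. Let $\OPT_T$ be the optimal value of the $T$-step stochastic control problem with stage cost $\frac1T\sum_tc_t$. We prove that the learner's expected cost can be kept below
\[
\OPT_T+O(\log T).
\]
For a fixed cost, this is a comparison with exact dynamic programming under the true noise law. For changing costs, it gives logarithmic regret against every policy whose state and control settle quickly in distribution. Such a policy may be nonlinear, discontinuous, randomized or history dependent.

We start from the observation in \cite{AHS} that curvature survives when controls are written as functions of past disturbances and costs are averaged over the noise. We use it in the Hilbert space of \emph{all} square-integrable functions of the past. Gradient methods do not depend on the dimension of that space, but three problems have to be solved.
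\begin{enumerate}
\item \emph{The gradient involves the unknown noise law.} We show that one observed disturbance per step suffices to estimate it at every history simultaneously. The estimate is a recursion for a costate function.
\item \emph{The policy is trained on the same disturbances to which it is applied.} For arbitrary functions, this could mean complete overfitting. Our $s$-th iterate is trained on the oldest $s-1$ disturbances and reads only the newest $s-1$. Updating once every two rounds keeps these sets disjoint. No memory is truncated, so no extra logarithms appear.
\item \emph{The iterates cannot be stored.} Only one value of one iterate is needed per round. For smooth costs, that value solves a system of equations that is contractive in a suitable weighted norm, and multilevel Monte Carlo approximates it in polynomial time.
\end{enumerate}

\begin{center}
\begin{tabular}{|c|c|c|c|}
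\hline
Evaluation & Costs & Regret & Time per round\\
\hline\hline
exact & strongly convex & $O(\log T)$ & exponential in $T$\\ \hline
multilevel & strongly convex and smooth & $O(\log T)$ & $d^3\,T^{O(p)}$\\ \hline
\end{tabular}
\end{center}
Here $d=\max(d_x,d_u)$, and $p$ depends only on the condition number of the costs and the stability parameters. The exponent is large, so the second row is a statement about complexity and not a practical running time.

\subsection{Related Work}

Cohen et al.\ \cite{Cohen} obtained $O(\sqrt T)$ regret for changing quadratic costs. The disturbance-action framework of \cite{ABHKS}, built on online learning with memory \cite{AHM}, extended this to convex costs and adversarial noise. After \cite{AHS}, polylogarithmic regret was proved under partial observation \cite{SSH}, adversarial noise \cite{FS,Sim} and unbounded noise \cite{IT}. All of these compare against linear policies. The fact that the input added to a stabilizing controller can be recovered from the state and control, so that curvature passes to it, is used in \cite{SSH,Sim} and also below.

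Nonlinear comparators have been treated through parameterized classes \cite{Lin}, and through finite classes or priors by Xu \cite{Xu}. The latter is the closest result on fast rates. It allows adversarial noise and pays the logarithm of the class size or a relative entropy. Some payment of this kind is unavoidable in that model, by the example in Theorem~\ref{thm:lower}(iii). The error recursion in our Lemma~\ref{lem:real} is of the same kind as the tracking identity in \cite{Xu}. For finite Markov decision processes, $O(\sqrt T)$ regret against all stationary policies goes back to \cite{EKM}.

Stochastic gradient descent over all nonanticipative policies, evaluated recursively at the realized history only, was proposed by Zhang and Jaillet \cite{ZJ} and by Cetin, Chen and Goldberg \cite{CCG}. They optimize a fixed objective using a simulator, with running time exponential in a power of the inverse accuracy for general convex objectives. Sampled adjoint equations appear in \cite{ABY}, and the replay of recorded exogenous inputs in \cite{Sinclair}. That convex problems can be learned without uniform convergence is shown in \cite{SSSS}. Our update is a form of follow-the-approximate-leader \cite{HAK}, and our estimator adapts the multilevel Picard method \cite{HJKNW,BJKK}.

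\section{Problem Setting}

In round $t$ the learner sees $x_t$, chooses $u_t$, and is then given $c_t$. It knows $A$ and $B$, so it recovers $w_t$ from $x_{t+1}$. The costs are arbitrary but fixed before the disturbances are drawn. For an algorithm or policy $\pi$, let
\[
J_T(\pi)=\E\sum_{t=1}^Tc_t(x^\pi_t,u^\pi_t).
\]

\paragraph{Assumptions.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix.

\begin{assumption}\label{as:noise}
The $w_t$ are i.i.d.\ with an unknown law $\cD$, and $\E|w_t|^2\le W^2$.
\end{assumption}

\begin{assumption}\label{as:cost}
Each $c_t:\R^{d_x+d_u}\to\R$ is $\alpha$-strongly convex and satisfies $|\nabla c_t(y)|\le G(W+|y|)$ for all $y$. Here $\nabla c_t$ is a fixed Borel selection of subgradients.
\end{assumption}

\begin{assumption}\label{as:stab}
The learner knows a matrix $K$ and numbers $\kappa,\kappa_B\ge1$ and $\gamma\in(0,1)$ such that $\|K\|\le\kappa$, $\|B\|\le\kappa_B$, and $\|(A-BK)^k\|\le\kappa^2(1-\gamma)^k$ for all $k\ge0$.
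\end{assumption}

Using one scale $W$ in the first two assumptions loses nothing, since $W$ can be enlarged. The third holds for any $(\kappa,\gamma)$-strongly stable $K$ in the sense of \cite{Cohen,AHS}. Unlike \cite{AHS}, we do not need the noise to be bounded, centered or nondegenerate, or $A-BK$ to be diagonalizable.

We also allow a constraint $u_t+Kx_t\in\cV$, where $\cV$ is a known closed convex set containing $0$. It applies to the learner and the comparators alike. The main case is $\cV=\R^{d_u}$. If $A$ is stable and $K=0$, it is a hard constraint on the inputs.

\paragraph{Regret Formulation.} A \emph{policy} chooses $u_t$ as a Borel function of $t$, of $w_1,\dots,w_{t-1}$ and of an independent random seed. It may be designed with knowledge of $\cD$ and of all the costs. Our benchmark is
\[
\OPT_T=\inf_\pi\ \E\sum_{t=1}^T\bar c(x^\pi_t,u^\pi_t),\qquad \bar c=\frac1T\sum_{t=1}^Tc_t .
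\]
To compare with $J_T(\pi)$ itself we must limit how $\pi$ varies in time, since otherwise it could anticipate each individual cost. Let $\mathcal W_2$ denote the $2$-Wasserstein distance.

\begin{definition}[Transient]
The class $\Pi(D,\tau)$ consists of all policies such that $\E|(x_t^\pi,u_t^\pi)|^2\le D^2$ for all $t\le T$ and, for some probability law $\nu$,
\[
\sum_{t=1}^T\mathcal W_2\big(\Law(x^\pi_t,u^\pi_t),\nu\big)\le\tau.
\]
\end{definition}

When $\cV=\R^{d_u}$, every $(\kappa,\gamma)$-strongly stable linear controller belongs to $\Pi(2\kappa^3W/\gamma,\,2\kappa^3W/\gamma^2)$. To see this, couple its state with the infinite series that defines its steady state. Hence the class contains the comparators of \cite{AHS}. For suitable $D,\tau$ independent of $T$, it also contains any given Lipschitz feedback law with a contractive closed loop, and any given measurable feedback law with bounded trajectories and a geometrically ergodic closed loop.

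\section{Preliminaries}

\paragraph{Notation.} Put $\tA=A-BK$, $v_t=u_t+Kx_t$ and $z_t=(x_t,v_t)$, so that $x_{t+1}=\tA x_t+Bv_t+w_t$. In these coordinates the cost is $\hat c_t(x,v)=c_t(x,v-Kx)$. The change of coordinates and its inverse have norm at most $2\kappa$. Therefore $\hat c_t$ is $\lambda$-strongly convex and $|\nabla\hat c_t(z)|\le L(W+|z|)$, where
\[
\lambda=\frac{\alpha}{4\kappa^2},\qquad L=4\kappa^2G.
\]
The same holds for averages of the $\hat c_t$, with averaged subgradients. Assumption~\ref{as:cost} forces $G\ge\alpha$, so $\chi=L/\lambda\ge1$.

The effect of $v_{t-k}$ on $z_t$ is given by the matrices
\[
F_0=\begin{bmatrix}0\\ I\end{bmatrix},\qquad F_k=\begin{bmatrix}\tA^{k-1}B\\0\end{bmatrix}\quad(k\ge1).
\]
With $\Gamma=3\kappa_B\kappa^2/\gamma^2\ge3$, Assumption~\ref{as:stab} gives
\begin{equation}\label{eq:gamma}
\sum_{k\ge0}(k+1)\|\tA^k\|\le\Gamma,\qquad\sum_{k\ge0}(k+1)\|F_k\|\le\Gamma.
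\end{equation}
We use the constants
\[
R=4\chi\Gamma W,\qquad Q=3L\Gamma R,\qquad\Delta=\lambda\chi^2\Gamma^4R^2,\qquad s_0=64\chi^2\Gamma^4.
\]
The number $R$ will bound the policies, $Q$ will bound the cost gradients, and $\Delta$ is the unit in which we measure regret. The step sizes are $\eta_s=1/(\lambda(s+s_0))$. With $H_n=\log(1+n/s_0)$, they satisfy $\sum_{s=1}^n\eta_s\le H_n/\lambda$.

\subsection{Reference Policy Class}

A \emph{history} is a sequence $h=(h_1,h_2,\dots)$ of disturbances, listed from the most recent. Write $\theta h=(h_2,h_3,\dots)$ for the history one step earlier, and $(w,h)$ for $h$ with $w$ placed in front. The \emph{realized} history at time $t$ is $h^t=(w_{t-1},\dots,w_1,0,0,\dots)$.

For random vectors, let $\|Z\|=(\E|Z|^2)^{1/2}$ and $\ip{Z}{Z'}=\E[Z^\top Z']$. We will meet functions of a history that also depend on the observed disturbances. When such a function is written without an argument, it is evaluated at a \emph{generic history} $h\sim\cD^{\otimes\mathbb N}$, drawn independently of all the $w_t$. In particular, $\|Z\circ\theta\|=\|Z\|$.

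\begin{definition}[Stationary Disturbance Policy]
A stationary disturbance policy is a deterministic Borel map $\phi$ from histories to $\cV$ with $\|\phi\|<\infty$. Its steady state is the $L^2$-convergent series
\begin{equation}\label{eq:steady}
z^\phi=(x^\phi,\phi)=\sum_{k\ge0}(\tA^kh_{k+1},0)+\sum_{k\ge0}F_k\,\phi\circ\theta^k .
\end{equation}
We write $z^0$ for the steady state of $\phi=0$.
\end{definition}

The disturbance-action policies of \cite{ABHKS,AHS} are the $\phi$ that are linear in finitely many entries of $h$.

\subsection{Surrogate State and Surrogate Cost}

Given functions $V_1,V_2,\dots$ from histories to $\cV$, define the \emph{surrogate states} by
\begin{equation}\label{eq:X}
X_1=0,\qquad X_{s+1}(h)=\tA X_s(\theta h)+BV_s(\theta h)+h_1,\qquad Z_s=(X_s,V_s).
\end{equation}
With the convention $V_s=0$ for $s\le0$, unrolling gives
\begin{equation}\label{eq:Z}
Z_s=\sum_{k=0}^{s-2}(\tA^kh_{k+1},0)+\sum_{k\ge0}F_k\,V_{s-k}\circ\theta^k .
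\end{equation}
By \eqref{eq:gamma}, if $\|V_r\|\le R$ for all $r\le s$, then $\|Z_s\|\le\Gamma(W+R)\le2\Gamma R$. The same bound holds for $z^\phi$ if $\|\phi\|\le R$, and for the true $z_t$ if $\|v_i\|\le R$ for all $i\le t$.

\begin{lemma}\label{lem:basic}
Let $\ell$ be an average of some of the $\hat c_t$, and let $Z$ be a square-integrable random vector.
\begin{enumerate}
\item[(a)] If $\|Z\|\le2\Gamma R$, then $\|\nabla\ell(Z)\|\le Q$.
\item[(b)] $\E\ell(Z)\ge\E\ell(z^0)-\lambda R^2/8$.
\item[(c)] If $\E\ell(Z)\le\E\ell(z^0)$, then $\|Z-z^0\|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $L(W+2\Gamma R)\le Q$. Next, $\|z^0\|\le\Gamma W$ gives $\|\nabla\ell(z^0)\|\le2L\Gamma W=\lambda R/2$. With $\delta=\|Z-z^0\|$, strong convexity yields $\E\ell(Z)-\E\ell(z^0)\ge\frac\lambda2\delta(\delta-R)$. This implies (b) and (c).
\end{proof}

\section{Algorithms \& Statement of Results}

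Algorithm~\ref{alg} maintains three functions of a history: a policy $V_s$, a surrogate state $X_s$ and a costate $P_s$. They are defined at every history but never tabulated. The value $V_s(h^t)$ needed in round $t$ is obtained by unrolling the definitions, which involves finitely many subgradient evaluations and Euclidean projections $\Proj$. The algorithm is deterministic and does not use $T$, $W$ or $\cD$.

\begin{algorithm}[ht]
\caption{Online Costate Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A,B,K,\cV$, and the parameters $\lambda,s_0$.
\STATE Set $X_1=0$, $V_1=0$, $P_1=0$.
\FOR{$s=1,2,\dots$}
\STATE In rounds $t=2s-1$ and $t=2s$, play $u_t=-Kx_t+V_s(h^t)$, and record $c_t$ and $w_t$.
\STATE Let $\ell_s=\frac12(\hat c_{2s-1}+\hat c_{2s})$ and $q_s(h)=\nabla\ell_s(X_s(h),V_s(h))$, with components $q_s=(q_s^x,q_s^v)$.
\STATE \textbf{State update:} define $X_{s+1}$ by \eqref{eq:X}.
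\STATE \textbf{Costate update}, using the disturbance $w_s$ recorded in round $s$:
\[
P_{s+1}(h)=q^x_s(h)+\tA^\top P_s(w_s,h),\qquad g_s(h)=q^v_s(h)+B^\top P_s(w_s,h).
\]
\STATE \textbf{Policy update:}
\[
V_{s+1}(h)=\Proj\Big(\eta_s\sum_{r=1}^s\big(\lambda V_r(h)-g_r(h)\big)\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Exact Evaluation.}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:noise}--\ref{as:stab}, Algorithm~\ref{alg} satisfies, for every $T\ge2$,
\[
J_T(\cA)-\OPT_T\le C(1+\log T),\qquad C=25\,\Gamma\Delta=400\,\lambda\chi^4\Gamma^7W^2.
\]
Thus $C=\alpha W^2\cdot\mathrm{poly}(G/\alpha,\kappa,\kappa_B,1/\gamma)$, with no dependence on $d_x$ or $d_u$.
\end{theorem}

\begin{corollary}\label{cor:class}
Simultaneously for all $D$ and $\tau$,
\[
J_T(\cA)-\inf_{\pi\in\Pi(D,\tau)}J_T(\pi)\le C(1+\log T)+2G(W+D)\tau.
\]
If all the costs are equal, then $J_T(\cA)-J_T(\pi)\le C(1+\log T)$ for every policy $\pi$.
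\end{corollary}

\begin{proof}
Let $\pi\in\Pi(D,\tau)$ and $y_t=(x_t^\pi,u_t^\pi)$. Convexity and Cauchy--Schwarz, applied under an optimal coupling, give
\[
\E c_t(y_{t'})-\E c_t(y_t)\le G(W+D)\,\mathcal W_2(\Law(y_t),\Law(y_{t'})).
\]
Apply the triangle inequality through $\nu$ and sum over $t,t'$ to get
\[
\OPT_T\le\frac1T\sum_{t,t'}\E c_t(y_{t'})\le J_T(\pi)+2G(W+D)\tau.
\]
For equal costs, $\OPT_T=\inf_\pi J_T(\pi)$.
\end{proof}

\paragraph{Multilevel Evaluation.} We count real arithmetic operations and random draws, and treat $\nabla c_t$ and $\Proj$ as oracles.

\begin{theorem}\label{thm:fast}
Suppose in addition that every $\nabla c_t$ is $\beta$-Lipschitz, and let $p=\lceil2048\,\kappa^4\Gamma^2\beta/\alpha\rceil$. There is a randomized algorithm that satisfies the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:class}, and uses $O(d^3t^{6p+20})$ operations and oracle calls in round $t$.
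\end{theorem}

This algorithm needs no simulator of the noise. The only disturbances it uses are those it has observed.

\paragraph{Lower Bounds.} The next theorem shows that the dependence on $T$ and $\tau$ is optimal, that nonlinear controls are necessary, and that the costs cannot be allowed to depend on the noise.

\begin{theorem}\label{thm:lower}
The following hold for a scalar system with $\cV=\R$, $W=1$, $\alpha=2$ and $G=\beta=6$.
\begin{enumerate}
\item[(i)] For every algorithm and every integer $0\le\tau\le T$, some instance forces regret at least $\frac16(\tau+\log(1+T/2))$ against $\Pi(1,\tau)$.
\item[(ii)] There are a fixed cost and a noise law with the following property. If an algorithm's $u_t$ is affine in $w_{t-1}$ once its seed and $w_1,\dots,w_{t-2}$ are fixed, then $J_T(\cA)-\OPT_T\ge(T-1)/72$. This applies to the algorithms of \cite{ABHKS,AHS}.
\item[(iii)] If $c_t$ may depend on $w_{t-1}$, every algorithm has regret at least $T-2$ against $\Pi(2,2)$ on some instance.
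\end{enumerate}
\end{theorem}

\section{Reduction to Low Regret on Histories}

We first replace the benchmark by a stationary disturbance policy. Let $\bar\ell=\frac1T\sum_{t\le T}\hat c_t$, and define
\[
f(\phi)=\E\bar\ell(z^\phi),\qquad f^*=\inf\{f(\phi):\|\phi\|\le R\}.
\]

\begin{lemma}[Sufficiency]\label{lem:suff}
$Tf^*\le\OPT_T+3\Delta$.
\end{lemma}

\begin{proof}
Fix a policy $\pi$. By conditioning on its seed, we may assume that it is deterministic. We may also assume that every $z^\pi_t$ is square integrable, since otherwise strong convexity makes its cost infinite. Write $v^\pi_t=V^\pi_t(h^t)$, where $V^\pi_t$ reads only the first $t-1$ entries of a history. Define $X^\pi_t$ and $Z^\pi_t$ from these functions by \eqref{eq:X}. Then $Z^\pi_t$ has the same law as $z_t^\pi$.

Let $m$ be the last $t\le T$ with $\E\bar\ell(Z^\pi_t)\le f(0)$, or $m=0$ if there is none. Each later round costs more than $f(0)\ge f^*$. It therefore suffices to show, for $m\ge1$, that
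\begin{equation}\label{eq:goal}
mf^*\le\sum_{t=1}^m\E\bar\ell(Z_t^\pi)+3\Delta.
\end{equation}
Put $\bar Z=(\bar X,\phi)=\frac1m\sum_{t\le m}Z^\pi_t$. Since $\cV$ is convex, $\phi$ is a stationary disturbance policy. Jensen's inequality gives $m\,\E\bar\ell(\bar Z)\le\sum_{t\le m}\E\bar\ell(Z^\pi_t)$. If $\E\bar\ell(\bar Z)>f(0)$, then \eqref{eq:goal} follows. Otherwise Lemma~\ref{lem:basic}(c) gives $\|\phi\|\le\|\bar Z-z^0\|\le R$, and we compare $\bar X$ with $x^\phi$.

By the choice of $m$ and Lemma~\ref{lem:basic}(c), $\|Z^\pi_m\|\le R+\Gamma W\le2R$. By \eqref{eq:gamma}, $\|\tA\|$ and $\|B\|$ are at most $\Gamma/2$, so $\|X^\pi_{m+1}\|\le2\Gamma R+W\le3\Gamma R$. Averaging \eqref{eq:X} over $t\le m$ gives
\[
\bar X+\tfrac1mX^\pi_{m+1}=\tA\bar X\circ\theta+B\phi\circ\theta+h_1 .
\]
The steady state satisfies $x^\phi=\tA x^\phi\circ\theta+B\phi\circ\theta+h_1$. Subtracting and iterating, we obtain
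\[
x^\phi-\bar X=\frac1m\sum_{k\ge0}\tA^kX^\pi_{m+1}\circ\theta^k,\qquad\text{so}\qquad\|z^\phi-\bar Z\|\le\frac{3\Gamma^2R}{m}.
\]
Convexity and Lemma~\ref{lem:basic}(a) now give $f^*\le f(\phi)\le\E\bar\ell(\bar Z)+3\Gamma^2QR/m$. Since $3\Gamma^2QR=9\lambda\chi\Gamma^3R^2\le3\Delta$, this proves \eqref{eq:goal}.
\end{proof}

From now on $X_s,V_s,Z_s,P_s$ are the functions of Algorithm~\ref{alg}. The next lemma explains why it updates only once every two rounds.

\begin{lemma}[Separation]\label{lem:sep}
The values $Z_s(h)$, $P_s(h)$ and $q_s(h)$ are Borel functions of $(w_1,\dots,w_{s-1})$ and $(h_1,\dots,h_{s-1})$. The value $X_{s+1}(h)$ is a Borel function of $(w_1,\dots,w_{s-1})$ and $(h_1,\dots,h_s)$. Consequently:
\begin{enumerate}
\item[(a)] for $t\in\{2s-1,2s\}$, $Z_s(h^t)$ has the same law as $Z_s$;
\item[(b)] $(X_{s+1}-X_s)(h^{2s})$ has the same law as $X_{s+1}-X_s$.
\end{enumerate}
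\end{lemma}

\begin{proof}
The first two claims follow by induction on $s$. The state update reads one more entry of $h$ and uses no new observation. The other two updates use the new observation $w_s$ and read no further entry of $h$.

In (a), the entries of $h^t$ that are read are $w_{t-1},\dots,w_{t-s+1}$, and $t-s+1\ge s$. In (b), they are $w_{2s-1},\dots,w_s$. In both cases they are i.i.d.\ with law $\cD$ and independent of $w_1,\dots,w_{s-1}$, as are the entries of a generic history.
\end{proof}

\begin{lemma}\label{lem:real}
Suppose that $\|V_s\|\le R$ and $\|V_{s+1}-V_s\|\le\eta_s\Gamma Q$ for all $s\ge1$. With $n=\lceil T/2\rceil$,
\[
J_T(\cA)\le\sum_{t=1}^T\E\hat c_t(Z_{\lceil t/2\rceil})+\Delta+9\Gamma\Delta H_n .
\]
\end{lemma}

\begin{proof}
For $s=\lceil t/2\rceil$, let $e_t=x_t-X_s(h^t)$, so that $z_t=Z_s(h^t)+(e_t,0)$ and $e_1=0$. By Lemma~\ref{lem:sep}(a), $\|v_t\|\le R$ for every $t$, and hence $\|z_t\|\le2\Gamma R$. Convexity, Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:sep}(a) give
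\[
\E\hat c_t(z_t)\le\E\hat c_t(Z_s)+Q\|e_t\|.
\]
Since $h^{t+1}=(w_t,h^t)$, equation \eqref{eq:X} gives $x_{t+1}-X_{s+1}(h^{t+1})=\tA e_t$. Therefore
\[
e_{2s}=\tA e_{2s-1}+(X_{s+1}-X_s)(h^{2s}),\qquad e_{2s+1}=\tA e_{2s}.
\]
By \eqref{eq:gamma} and Lemma~\ref{lem:sep}(b), $\sum_{t\le T}\|e_t\|\le\Gamma\sum_{s\le n}\|X_{s+1}-X_s\|$. By \eqref{eq:Z},
\[
X_{s+1}-X_s=\tA^{s-1}h_s+\sum_{k\ge1}\tA^{k-1}B\,(V_{s+1-k}-V_{s-k})\circ\theta^k.
\]
As $V_j=0$ for $j\le1$, it follows that $\sum_{s\le n}\|X_{s+1}-X_s\|\le\Gamma W+\Gamma^2QH_n/\lambda$. Altogether,
\[
Q\sum_{t\le T}\|e_t\|\le\Gamma^2QW+\Gamma^3Q^2H_n/\lambda\le\Delta+9\Gamma\Delta H_n.\qedhere
\]
\end{proof}

\section{Analysis for Online Costate Descent}

At each fixed history, the policy update is follow-the-approximate-leader. We use its standard guarantee in the following form, proved in Appendix~\ref{app:ftl}.

\begin{lemma}\label{lem:ftl}
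Let $g_1,g_2,\dots$ be any vectors, $V_1=0$, and $V_{s+1}=\Proj\big(\eta_s\sum_{r\le s}(\lambda V_r-g_r)\big)$. Then $|V_{s+1}-V_s|\le\eta_s|g_s|$. Moreover, for all $v\in\cV$ and $n\ge1$,
\[
\sum_{s=1}^n\Big(g_s^\top(V_s-v)-\frac\lambda2|V_s-v|^2\Big)+\frac{|V_{n+1}-v|^2}{2\eta_n}\le\frac{\lambda s_0}2|v|^2+\frac12\sum_{s=1}^n\eta_s|g_s|^2.
\]
\end{lemma}

The main point is that $g_s$ acts as a gradient in the space of policies. For $r\ge1$ and $k\ge0$, define
\[
q_{r,k}(h)=F_k^\top q_r(w_{r+1},\dots,w_{r+k},h).
\]
This measures the effect of a control chosen at history $h$ on the cost $k$ steps later, with recorded disturbances standing in for the $k$ future ones. Unrolling the costate update down to $P_1=0$ gives
\begin{equation}\label{eq:g}
g_s=\sum_{k=0}^{s-1}q_{s-k,k}.
\end{equation}

\begin{lemma}[Adjoint Identity]\label{lem:adj}
Suppose $\|q_r\|<\infty$. Let $\Phi$ be a square-integrable, $\R^{d_u}$-valued function of a history that depends on the observed disturbances only through $w_1,\dots,w_r$. Then
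\[
\ip{q_r}{F_k\Phi\circ\theta^k}=\ip{q_{r,k}}{\Phi},\qquad\|q_{r,k}\|\le\|F_k\|\,\|q_r\|.
\]
\end{lemma}

\begin{proof}
Let $h$ be generic and $h'=(w_{r+1},\dots,w_{r+k},h)$. Then $h'$ has law $\cD^{\otimes\mathbb N}$ and is independent of $w_1,\dots,w_r$. These $r$ variables determine the functions $q_r$ and $\Phi$. We may therefore compute $\ip{q_r}{F_k\Phi\circ\theta^k}$ and $\|q_r\|$ at $h'$ in place of $h$. Both claims follow, because $\theta^kh'=h$ and $F_k^\top q_r(h')=q_{r,k}(h)$.
\end{proof}

\begin{lemma}\label{lem:core}
Suppose that $\|V_s\|\le R$ for all $s\le n$. Then $\|V_{s+1}-V_s\|\le\eta_s\Gamma Q$ for $1\le s\le n$. Moreover, every stationary disturbance policy $\phi$ with $\|\phi\|\le R$ satisfies
\begin{equation}\label{eq:core}
\sum_{s=1}^n\big(\E\ell_s(Z_s)-\E\ell_s(z^\phi)\big)+\frac{\|V_{n+1}-\phi\|^2}{2\eta_n}\le\frac{\lambda s_0}{2}\|\phi\|^2+\Delta(1+23H_n).
\end{equation}
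\end{lemma}

\begin{proof}
For $s\le n$ we have $\|Z_s\|\le2\Gamma R$, and so $\|q_s\|\le Q$. Equation \eqref{eq:g} and Lemma~\ref{lem:adj} then give $\|g_s\|\le\Gamma Q$. The first claim follows from Lemma~\ref{lem:ftl}.

The second component of $Z_r-z^\phi$ is $V_r-\phi$, so strong convexity gives
\begin{equation}\label{eq:sc}
\E\ell_r(Z_r)-\E\ell_r(z^\phi)\le\ip{q_r}{Z_r-z^\phi}-\frac\lambda2\|V_r-\phi\|^2.
\end{equation}
By \eqref{eq:steady} and \eqref{eq:Z},
\[
Z_r-z^\phi=\sum_{k\ge0}F_k(V_{r-k}-\phi)\circ\theta^k-\sum_{k\ge r-1}(\tA^kh_{k+1},0).
\]
The norms of the last sum, added over $r\ge1$, total at most $\Gamma W$ by \eqref{eq:gamma}. Applying Lemma~\ref{lem:adj} with $\Phi=V_{r-k}-\phi$, we obtain
\begin{equation}\label{eq:want}
\sum_{r=1}^n\ip{q_r}{Z_r-z^\phi}\le\sum_{r=1}^n\sum_{k\ge0}\ip{q_{r,k}}{V_{r-k}-\phi}+\Gamma QW.
\end{equation}
On the other hand, \eqref{eq:g} gives
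\begin{equation}\label{eq:have}
\sum_{s=1}^n\ip{g_s}{V_s-\phi}=\sum_{r=1}^n\sum_{k=0}^{n-r}\ip{q_{r,k}}{V_{r+k}-\phi}.
\end{equation}
The two double sums differ in two ways. We bound both differences by Cauchy--Schwarz, which requires no independence.
\begin{itemize}
\item Terms with $r+k>n$ occur only in \eqref{eq:want}. For each $k$ there are at most $k$ of them, each at most $2RQ\|F_k\|$. Their total is at most $2\Gamma QR$.
\item For $r+k\le n$, the corresponding terms differ by at most $Q\|F_k\|\,\|V_{r+k}-V_{r-k}\|$. Expand $V_{r+k}-V_{r-k}$ into consecutive increments. For fixed $k$, each increment appears for at most $2k$ values of $r$. The total is at most
\[
Q\sum_{k\ge0}2k\|F_k\|\sum_{s=1}^n\eta_s\Gamma Q\le2\Gamma^2Q^2H_n/\lambda.
\]
\end{itemize}
Together with \eqref{eq:sc} and $W\le R$, this shows that
\[
\sum_{s=1}^n\big(\E\ell_s(Z_s)-\E\ell_s(z^\phi)\big)\le\sum_{s=1}^n\Big(\ip{g_s}{V_s-\phi}-\frac\lambda2\|V_s-\phi\|^2\Big)+3\Gamma QR+\frac{2\Gamma^2Q^2H_n}{\lambda}.
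\]
Now apply Lemma~\ref{lem:ftl} for each history and each realization of the disturbances, with $v=\phi(h)$, and take expectations. The left side of \eqref{eq:core} is then at most
\[
\frac{\lambda s_0}2\|\phi\|^2+3\Gamma QR+\frac{5\Gamma^2Q^2H_n}{2\lambda}.
\]
Finally, $3\Gamma QR=9\lambda\chi\Gamma^2R^2\le\Delta$ and $\Gamma^2Q^2/\lambda=9\Delta$.
\end{proof}

The same inequality keeps the iterates bounded, even when $\cV$ and the noise are unbounded.

\begin{lemma}\label{lem:bounded}
$\|V_s\|\le R$ for all $s$.
\end{lemma}

\begin{proof}
We have $V_1=0$. Suppose the bound holds for $s\le n$, and apply \eqref{eq:core} with $\phi=0$. By Lemma~\ref{lem:basic}(b), the sum on the left is at least $-n\lambda R^2/8$. Also $1+23H_n\le23(n+s_0)/s_0$. Hence
\[
\|V_{n+1}\|^2\le\frac{2}{\lambda(n+s_0)}\Big(\frac{n\lambda R^2}8+\frac{23\Delta(n+s_0)}{s_0}\Big)\le\frac{R^2}4+\frac{46R^2}{64}\le R^2.\qedhere
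\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lceil T/2\rceil$. If $T$ is odd, append the cost $c_{T+1}=c_T$, which does not affect the first $T$ rounds. By Lemma~\ref{lem:bounded}, Lemma~\ref{lem:core} applies for every $n$, and so the hypotheses of Lemma~\ref{lem:real} hold.

Fix $\phi$ with $\|\phi\|\le R$. Since $\lambda s_0R^2/2=32\Delta$, doubling \eqref{eq:core} gives
\[
\sum_{t=1}^{2n}\big(\E\hat c_t(Z_{\lceil t/2\rceil})-\E\hat c_t(z^\phi)\big)\le66\Delta+46\Delta H_n.
\]
By convexity, removing the appended term increases the sum by at most $Q\|Z_n-z^\phi\|\le4\Gamma QR\le2\Delta$. Lemma~\ref{lem:real} therefore gives
\[
J_T(\cA)\le Tf(\phi)+69\Delta+(46+9\Gamma)\Delta H_n.
\]
Taking the infimum over $\phi$ and applying Lemma~\ref{lem:suff}, we get
\begin{equation}\label{eq:final}
J_T(\cA)-\OPT_T\le72\Delta+(46+9\Gamma)\Delta H_n\le25\Gamma\Delta(1+\log T)-\Delta.
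\end{equation}
The last step uses $\Gamma\ge3$ and $H_n\le\log T$.
\end{proof}

\section{Analysis for Multilevel Evaluation}

Unrolling $V_s(h^t)$ exactly produces a tree of exponential size. The following lemma evaluates such a tree by sampling. It is a weighted version of the multilevel Picard scheme \cite{HJKNW,BJKK}, and is proved in Appendix~\ref{app:ml}.

\begin{lemma}\label{lem:ml}
Consider a finite acyclic system of equations for Euclidean vectors,
\[
y_a=b_a+\sum_i\psi_{a,i}(y_{a_i}),
\]
where the $a_i$ are the children of node $a$, and $\psi_{a,i}$ is $L_{a,i}$-Lipschitz with $\psi_{a,i}(0)=0$. Suppose that there are weights $\rho_a>0$ and a number $M$ such that, for all $a$,
\[
\sum_iL_{a,i}\rho_{a_i}\le\rho_a/8,\qquad|b_a|\le M\rho_a.
\]
Then for each integer $m\ge0$ there is a randomized recursive estimator with $\|\hat y_m(a)-y_a\|\le2M\rho_a2^{-m}$. It makes at most $64^m$ calls in total and does not use $M$. Each call accounts for at most one evaluation of some $b_a$, one draw of an index $i$ with probability proportional to $L_{a,i}\rho_{a_i}$, and one evaluation of some $\psi_{a,i}$.
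\end{lemma}

Our recursion need not be contractive as written. Because the step sizes decay like $1/s$, weights that grow polynomially in $s$ make it so.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Fix a round $t$, let $s=\lceil t/2\rceil$, and condition on $w_1,\dots,w_{t-1}$. Write $V_r=\Proj(Y_r)$, where $Y_1=0$ and $Y_{r+1}$ is the argument of the projection in the policy update. By \eqref{eq:Z}, \eqref{eq:g} and $V_i=F_0^\top Z_i$,
\begin{align*}
Z_r(h)&=\sum_{k=0}^{r-2}(\tA^kh_{k+1},0)+\sum_{k=0}^{r-1}F_k\Proj\big(Y_{r-k}(\theta^kh)\big),\\
Y_{r+1}(h)&=\eta_r\sum_{i=1}^r\sum_{k=0}^{r-i}\Psi_{i,k}\big(Z_i(w_{i+1},\dots,w_{i+k},h)\big),
\end{align*}
where $\Psi_{i,k}(z)=F_k^\top\big(\lambda\mathbf 1_{k=0}\,z-\nabla\ell_i(z)\big)$. The values reached from $Y_s(h^t)$ form a finite acyclic system. We put it in the form of Lemma~\ref{lem:ml} by moving each $\eta_r\Psi_{i,k}(0)$ into the constant term. The projection is $1$-Lipschitz and already vanishes at $0$.

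\emph{Weights.} Each $\nabla\ell_i$ is $\hat\beta$-Lipschitz with $\hat\beta=4\kappa^2\beta\ge\lambda$, so $\Psi_{i,k}$ is $2\hat\beta\|F_k\|$-Lipschitz. Give the nodes $Y_r(h)$ weight $r^p$ and the nodes $Z_r(h)$ weight $8\Gamma r^p$. At a node $Z_r(h)$, the weighted sum of Lipschitz constants is at most $\Gamma r^p$, as required. At a node $Y_{r+1}(h)$, it is at most
\[
2\hat\beta\eta_r\Gamma\sum_{i=1}^r8\Gamma i^p\le\frac{16\Gamma^2\hat\beta}{\lambda(r+s_0)}\cdot\frac{(r+1)^{p+1}}{p+1}\le\frac{(r+1)^p}8,
\]
because $s_0\ge1$ and $p\ge128\Gamma^2\hat\beta/\lambda$.

\emph{Constant terms.} Every history in the system has its entries in $\{0,w_1,\dots,w_{t-1}\}$. Let $\bar w$ be the largest norm in this set. The constant term of a $Z$-node has norm at most $\Gamma\bar w$. That of $Y_{r+1}(h)$ has norm at most $\eta_rr\Gamma LW\le R/4$. So we may take $M=R/4+\bar w$. Since $\E\bar w^2\le tW^2$, we have $\|M\|\le R\sqrt t/2$.

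\emph{The algorithm.} Estimate $Y_s(h^t)$ by Lemma~\ref{lem:ml} with $m=\lceil(p+3)\log_2t\rceil$. Let $v'_t$ be the projection of the estimate onto $\cV$, and play $v'_t$ in place of $v_t=V_s(h^t)$. Averaging over the disturbances,
\[
\|v'_t-v_t\|\le2\|M\|\,t^p2^{-m}\le Rt^{-5/2}.
\]
The functions $V_s$ and the histories $h^t$ depend only on the costs and disturbances, so these errors do not enter later updates. If $z'_t$ is the new trajectory, then $z_t'-z_t=\sum_{k<t}F_k(v'_{t-k}-v_{t-k})$. Hence $\sum_t\|z'_t-z_t\|\le2\Gamma R$ and $\|z'_t\|\le3\Gamma R$. By convexity, the expected total cost increases by at most
\[
L(W+3\Gamma R)\cdot2\Gamma R\le8L\Gamma^2R^2\le\Delta.
\]
The slack in \eqref{eq:final} absorbs this.

\emph{Running time.} There are at most $64^m\le64\,t^{6p+18}$ calls. Each node has at most $t^2$ children, and each history is a list of at most $2t$ vectors followed by zeros. We store $\tA^k$, $F_k$, the weights and the vectors $\nabla\ell_i(0)$, at a cost of $O(d^3+p)$ per round. Each call then takes $O(d^2t^2)$ operations and $O(1)$ oracle calls.
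\end{proof}

\section{Proof of the Lower Bounds}

All three parts of Theorem~\ref{thm:lower} use $A=B=K=0$, so that $x_t=w_{t-1}$ for $t\ge2$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

We use the classical Bayesian argument for the square loss (see \cite{Vovk}). Let $w_t=0$. Draw $\zeta$ uniformly from $[0,1]$, and then draw $y_1,\dots,y_T$ independently from the Bernoulli law with mean $\zeta$. Set $c_t(x,u)=x^2+(u-y_t)^2$.

The expected posterior variance of $\zeta$ after $t-1$ observations is $1/(6(t+1))$. Hence any algorithm has
\[
\E(u_t-y_t)^2=\E\zeta(1-\zeta)+\E(u_t-\zeta)^2\ge\frac16+\frac1{6(t+1)}.
\]
For each realization, the policy that plays $y_t$ for $t\le\tau$ and $\zeta$ afterwards lies in $\Pi(1,\tau)$, with $\nu$ the point mass at $(0,\zeta)$. Its cost averages to $(T-\tau)/6$. The average regret is thus at least
\[
\frac\tau6+\frac16\sum_{t=1}^T\frac1{t+1}\ge\frac16\big(\tau+\log(1+T/2)\big),
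\]
and some cost sequence attains this.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $w_t$ be uniform on $\{-1,0,1\}$, and let $c(x,u)=x^2+u^2+\max(u-x,0)^2$. The optimal control is $u^*(x)=\min(x,0)/2$, and any other control $u$ costs at least $(u-u^*(x))^2$ more.

Fix $t\ge2$, the seed and $w_1,\dots,w_{t-2}$. Then $u_t$ is an affine function of $x_t$, so the error $\delta=u_t-u^*$ satisfies $\delta(-1)-2\delta(0)+\delta(1)=1/2$. By Cauchy--Schwarz, $\delta(-1)^2+\delta(0)^2+\delta(1)^2\ge1/24$. The expected excess cost in round $t$ is therefore at least $1/72$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}

Let $w_t$ be uniform on $T^2$ points of $[-1,1]$, and give each point $w$ an independent uniform sign $\sigma(w)$. Let $c_1(x,u)=x^2+u^2$, and let $c_t(x,u)=x^2+(u-\sigma(w_{t-1}))^2$ for $t\ge2$. The policy with $u_1=0$ and $u_t=\sigma(x_t)$ afterwards lies in $\Pi(2,2)$ and pays only the $x^2$ terms.

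With probability at least $1-1/T$, the point $w_{t-1}$ has not occurred before. Its sign is then independent of what the learner knows, so the learner pays at least $1$ more in expectation. Averaged over $\sigma$, the regret is at least $(T-1)(1-1/T)\ge T-2$.\qed

\section{Conclusion}

With i.i.d.\ noise and strongly convex costs, one can compete with the optimal nonlinear controller at the rate $\log T$, the same rate needed to compete with a constant action. This requires no knowledge of the noise law and no dependence on dimension.

Like that of \cite{AHS}, our guarantee concerns expected costs, with full observation of the state and of each cost function. The polynomial running time needs smoothness, and its exponent grows with the condition number and the stability parameters. We have not optimized that exponent or the constant $C$. A natural next step is to find a compact representation of the iterates that preserves the logarithmic rate.

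\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:ftl}}\label{app:ftl}

Define
\[
U_s(v)=\frac{\lambda s_0}2|v|^2+\sum_{r=1}^s\Big(g_r^\top(v-V_r)+\frac\lambda2|v-V_r|^2\Big).
\]
This quadratic has Hessian $\eta_s^{-1}I$, and its minimizer over $\cV$ is $V_{s+1}$. Write $U_s^*=U_s(V_{s+1})$, so that $U_0^*=0$. For all $v\in\cV$,
\begin{equation}\label{eq:growth}
U_s(v)\ge U^*_s+\frac{|v-V_{s+1}|^2}{2\eta_s}.
\end{equation}
Let $\delta=V_{s+1}-V_s$. Apply \eqref{eq:growth} to $U_{s-1}$ at $v=V_{s+1}$, and add the $s$-th summand of $U_s$. This gives
\begin{equation}\label{eq:step}
U^*_s\ge U^*_{s-1}+g_s^\top\delta+\frac{|\delta|^2}{2\eta_s}\ge U_{s-1}^*-\frac{\eta_s}2|g_s|^2.
\end{equation}
Also, $U^*_{s-1}=U_s(V_s)\ge U^*_s+|\delta|^2/(2\eta_s)$. Adding this to the first inequality in \eqref{eq:step} gives $|\delta|^2\le-\eta_sg_s^\top\delta$, so $|\delta|\le\eta_s|g_s|$. Summing \eqref{eq:step} gives $U_n^*\ge-\frac12\sum_{s\le n}\eta_s|g_s|^2$. Substituting this into \eqref{eq:growth} with $s=n$ proves the second claim.\qed

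\section{Proof of Lemma~\ref{lem:ml}}\label{app:ml}

Discard the terms with $L_{a,i}=0$, which vanish identically. Let $\omega_{a,i}$ be probabilities proportional to $L_{a,i}\rho_{a_i}$, so that $L_{a,i}\rho_{a_i}/\omega_{a,i}\le\rho_a/8$.

Set $\hat y_0(a)=0$. For $m\ge1$, set $\hat y_m(a)=b_a+\sum_{l=1}^{m-1}S_l$, where $S_l$ is the average of $16^{m-l}$ independent copies of
\begin{equation}\label{eq:copy}
\frac{\psi_{a,I}(\hat y_l(a_I))-\psi_{a,I}(\hat y_{l-1}(a_I))}{\omega_{a,I}},\qquad I\sim\omega_{a,\cdot}\,.
\end{equation}
Every recursive call uses fresh randomness. At a node without children, $S_l=0$.

Let $\varepsilon_m=\max_a\|\hat y_m(a)-y_a\|/\rho_a$. The equations give $\varepsilon_0\le M+\varepsilon_0/8$, so $\varepsilon_0\le2M$. For $m\ge1$ the expectations of the $S_l$ telescope, and since $\psi_{a,i}(0)=0$,
\[
\E\hat y_m(a)=b_a+\sum_i\E\psi_{a,i}(\hat y_{m-1}(a_i)).
\]
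The bias is therefore at most $\rho_a\varepsilon_{m-1}/8$. Given $I$, the vector \eqref{eq:copy} has $L^2$ norm at most $\rho_a(\varepsilon_l+\varepsilon_{l-1})/8$. By independence of the copies, $\|S_l-\E S_l\|$ is at most $4^{-(m-l)}$ times this bound. Hence
\[
\varepsilon_m\le\frac{\varepsilon_{m-1}}8+\frac18\sum_{l=1}^{m-1}4^{-(m-l)}(\varepsilon_l+\varepsilon_{l-1}).
\]
If $\varepsilon_l\le2M2^{-l}$ for all $l<m$, the right side is at most
\[
2M2^{-m}\Big(\frac14+\frac38\sum_{j\ge1}2^{-j}\Big)\le2M2^{-m}.
\]
This proves the error bound by induction.

The number of calls satisfies $N_0=1$ and $N_m\le1+\sum_{l=1}^{m-1}16^{m-l}(N_l+N_{l-1})$. If $N_l\le64^l$ for all $l<m$, then $N_m\le1+2\cdot64^m\sum_{j\ge1}4^{-j}\le64^m$.\qed

\end{document}
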